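\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\ub}{\overline u}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[The minimal norm leader for the KS equation]{The minimal norm leader in the robust Stackelberg control of the Kuramoto--Sivashinsky equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Montoya and Breton asked for the leader control of least $L^2$ norm that steers the one-dimensional Kuramoto--Sivashinsky equation exactly to a trajectory, while a follower and a disturbance play a saddle point. We study this nonconvex problem when the leader acts on a finite union of intervals, the follower's target approaches the trajectory at a prescribed exponential rate, and the robustness parameters are large (depending on the data) or infinite. The successful leaders in a given ball form an analytic submanifold of the unweighted space $L^2$, and the optimal ones are restrictions of adjoint states. The optimal leader is unique and analytic in the data near the trajectory. The same holds near every point of an open dense subset of the initial states, of any size, that the leader can control alone. An example shows that uniqueness can fail at the remaining states. The proofs rest on an equality of two rates: the Gevrey regularity in time that the equation creates away from the control region is just enough for a source term to be cancelled by an $L^2$ control.
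\end{abstract}
\maketitle

\section{Main problems. The leader of minimal norm}

In a Stackelberg game the leader commits first and the other players respond optimally. Lions \cite{Li} brought this scheme to the control of PDEs, and Araruna, Fern\'andez-Cara and Santos \cite{AFS} gave the leader an exact controllability objective. In the robust version, due to Hern\'andez-Santamar\'ia and de Teresa \cite{HT}, the response is a saddle point between a follower and a worst-case disturbance, as in \cite{BTZ}. This version was studied for the Navier--Stokes system in \cite{MT}, for the Kuramoto--Sivashinsky (KS) equation by Montoya and Breton \cite{MB}, and for a linear stochastic model in \cite{EOR}. Nash followers for the KS equation are treated in \cite{CS}.

The leader has a cost too: it should reach its target with least $L^2$ norm. This is Problem 3 of \cite{MB}, and it is the problem that the penalty method of that paper is meant to approximate. For a linear equation it is a projection onto a closed affine subspace. For the nonlinear equation, \cite{MB} constructs, for small data, one leader that reaches the target. That construction does not tell whether the optimal leader is unique, whether it is stable, or whether it satisfies an optimality system.

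The difficulty is present even without followers. The derivative of $h\mapsto u(T)$ has a non-closed range in $L^2$, so the multiplier rule and the implicit function theorem do not apply there. Already for the linear heat equation, the final value of the optimal adjoint state is very singular \cite{MZ}. One needs a space of source terms with two properties. Each of its elements must be cancelled by some $L^2$ control, and it must contain the nonlinear terms of \emph{every} state that an $L^2$ control drives to the target. Spaces with Carleman weights have only the first property.

The closest work is that of Ervedoza, Le Balc'h and Tucsnak \cite{ELT}. They treat boundary controlled semilinear heat equations on an interval inside the reachable space. This requires an explicit description of that space (see \cite[\S3.4.2]{Ma}), and none seems to be known for the KS equation or for the forward--backward system of the game. Kumar, Liu and Zhang \cite{KLZ} compare suitably chosen null controls of a quasi-linear equation and of its linear approximation. We know of no uniqueness theorem for the localized null control of least $L^2$ norm of a nonlinear parabolic equation.

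The contributions of this paper are the following.
\begin{enumerate}
\item[1.] A space with both properties is constructed. It gives the structure of the set of all successful leaders, and an optimality system for the exact terminal constraint.
\item[2.] For large robustness parameters and suitably decaying targets, the optimal leader is shown to be unique and analytic in the data. This holds for small data and for generic controllable data of any size.
\item[3.] A symmetry breaking example shows that the word ``generic'' cannot be removed.
\end{enumerate}

\subsection{Main problems}
Let $L,T>0$, $I=(0,L)$ and $Q=I\times(0,T)$. Throughout, $\omega\subset I$ is a \emph{nonempty finite union of open intervals}, and $\cO,\cO_d\subset I$ are measurable. No relation between these sets is assumed. We regard $U=L^2(\omega\times(0,T))$ as a subspace of $L^2(Q)$, and $\|\cdot\|$ is the $L^2$ norm in space or in space and time. Every fourth-order equation on $I$ carries the clamped conditions $u=u_x=0$ at $x=0,L$. Consider
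\begin{equation}\label{ks}
u_t+u_{xxxx}+u_{xx}+uu_x=h+v1_{\cO}+\psi\ \text{ in }Q,\qquad u(0)=u_0\in L^2(I),
\end{equation}
with leader $h\in U$, follower $v\in L^2(\cO\times(0,T))$ and disturbance $\psi\in L^2(Q)$. Let
\[
J_r(v,\psi;h)=\frac12\iint_{\cO_d\times(0,T)}|u-u_d|^2+\frac{\ell^2}2\|v\|^2-\frac{\gamma^2}2\|\psi\|^2 .
\]
We allow $\ell=\infty$, meaning $v=0$, and $\gamma=\infty$, meaning $\psi=0$. Fix a solution $\ub$ of the unforced equation, with any initial value $\ub_0\in L^2(I)$.

\begin{problem}[Robust control]
Given $h$, find a saddle point of $J_r(\cdot,\cdot;h)$, minimizing in $v$ and maximizing in $\psi$.
\end{problem}

A leader is \emph{admissible} if there is such a saddle point whose state satisfies $u(T)=\ub(T)$.

\begin{problem}[Optimal leader]\label{P2}
Find the admissible leaders of least norm in $U$.
\end{problem}

For $\ell=\gamma=\infty$, Problem \ref{P2} asks for the minimal norm control of the KS equation itself.

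\subsection{Main results}
The saddle point will be $(-\ell^{-2}z1_\cO,\gamma^{-2}z)$, where
\begin{equation}\label{game}
\begin{cases}
u_t+u_{xxxx}+u_{xx}+uu_x=h+b_\eps z,& u(0)=u_0,\\
-z_t+z_{xxxx}+z_{xx}-uz_x=(u-u_d)1_{\cO_d},& z(T)=0.
\end{cases}
\end{equation}
Here $\eps=(\ell^{-2},\gamma^{-2})$ and $b_\eps=\eps_2-\eps_11_\cO$. As in \cite{MB}, the follower's target must approach the trajectory at time $T$. With the constant $s=s(L,T,\omega)$ of Lemma \ref{decay}, put
\[
\rho(t)=(T-t)^{3/2}e^{s/(T-t)},\qquad \mathcal D=\{u_d:\ \rho\,(u_d-\ub)\in L^2(\cO_d\times(0,T))\}.
\]

\begin{theorem}\label{T1}
Let $u_0\in L^2(I)$, $u_d\in\mathcal D$ and $R>0$. There is $\ell_0$ such that, for $\ell,\gamma\in[\ell_0,\infty]$, the set $\cM$ of admissible leaders with $\|h\|<R$ is empty or is an embedded real analytic submanifold of $U$. In the second case optimal leaders exist. Each of them equals $\varphi1_\omega$, where $\rho^{-1}\varphi,\rho^{-1}\theta\in L^2(Q)$ and, for $0<t<T$,
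\begin{equation}\label{opt}
\begin{cases}
-\varphi_t+\varphi_{xxxx}+\varphi_{xx}-u\varphi_x=(1_{\cO_d}+z_x)\theta,\\
\theta_t+\theta_{xxxx}+\theta_{xx}+(u\theta)_x=b_\eps\varphi,\qquad\theta(0)=0.
\end{cases}
\end{equation}
\end{theorem}

Let $\cC$ be the set of $u_0\in L^2(I)$ that have an admissible leader when $\ell=\gamma=\infty$.

\begin{theorem}\label{T2}
The set $\cC$ is open. It has an open dense subset $\cC^*$, containing $\ub_0$, with the following property. For $u_0^*\in\cC^*$ and $u_d^*\in\mathcal D$ there are $\delta,\ell_0>0$ such that, if
\[
\|u_0-u_0^*\|+\|\rho(u_d-u_d^*)\|<\delta,\qquad \ell,\gamma\in[\ell_0,\infty],
\]
then:
\begin{enumerate}
\item[a)] there is exactly one optimal leader $\bar h$, and its saddle point is unique;
\item[b)] $\bar h\in U$ is a real analytic function of $(u_0,u_d,\ell^{-2},\gamma^{-2})$;
\item[c)] the functional $\mathcal G_\beta=\frac12\|h\|^2+\frac\beta2\|u(T)-\ub(T)\|^2$, defined on leaders together with their saddle points, has global minimizers $h_\beta$, and any choice of them converges to $\bar h$ in $U$ as $\beta\to\infty$.
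\end{enumerate}
\end{theorem}

\begin{remark}
The choice $u_0^*=\ub_0$, $u_d^*=\ub$ gives the small data setting of \cite{MB}. If $L<2\pi$ and $\ub=0$, free solutions decay at a uniform exponential rate, so $\cC$ contains any given ball once $T$ is large.
\end{remark}

\begin{theorem}\label{T3}
Let $L=1$, $T>0$, $\ub=u_d=0$, and let $\cO,\cO_d$ be symmetric about $1/2$. There are data $u_0$ of arbitrarily small norm and, for each of them, an interval $\omega$ centred at $1/2$, such that Problem \ref{P2} has at least two solutions for all sufficiently large $\ell,\gamma\le\infty$.
\end{theorem}

The main idea is as follows. At time frequency $\sigma$ and distance $d$ from $\omega$, the response to a control is damped by $\exp(-\sin(\pi/8)|\sigma|^{1/4}d)$. To cancel a source one may solve the equation as an ODE in $x$, as in \cite{MRR,LR}. This preserves supports in time, but it amplifies at the larger rate $\cos(\pi/8)$. We factor $\partial_x^4-k^4=(\partial_x^2-k^2)(\partial_x^2+k^2)$ and solve a Dirichlet problem for the first factor and a Cauchy problem for the second. The solution still vanishes after time $T$, and the rate of amplification is now exactly $\sin(\pi/8)$. The resulting Fourier weights are submultiplicative, as in Foias and Temam \cite{FT}. Sharp weights of this kind appear in \cite{DL} for output tracking of the linear heat equation.

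Section \ref{S2} treats the robust control problem. Section \ref{S3} builds the spaces and proves controllability in them. Section \ref{S4} proves the three theorems. The known results (A1)--(A5) that we use are stated in the Appendix.

\section{The robust control problem}\label{S2}

Let $Y=C([0,T];L^2(I))\cap L^2(0,T;H_0^2(I))$, with norm $\|y\|_Y=\sup_{t<T}\|y(t)\|+\|y_{xx}\|$. Then
\begin{equation}\label{prod}
\|yw_x\|_{L^2(Q)}\le C\|y\|_Y\|w\|_Y,
\end{equation}
with $C$ independent of $T$. Let $A_0=\partial_x^4$ on $D(A_0)=H^4\cap H^2_0$, and set
\begin{gather*}
P=\partial_t+A_0,\qquad P^*=-\partial_t+A_0,\\
\cL_ay=Py+y_{xx}+(ay)_x,\qquad \cL_a^*z=P^*z+z_{xx}-az_x.
\end{gather*}
A function is \emph{strong} on a time interval if it belongs to $H^1_tL^2_x\cap L^2_tD(A_0)$ there. We need a version of \cite[Theorem 1.1]{MB} that is uniform on balls.

\begin{lemma}\label{saddle}
For $R>0$ there is $\eps_R\in(0,1)$ such that, if $\|u_0\|,\|u_d\|,\|h\|\le R$ and $|\eps|\le\eps_R$, system \eqref{game} has exactly one solution in $Y^2$ with $\|b_\eps z\|\le1$. It satisfies $\|b_\eps z\|\le1/2$. It is sequentially continuous in $Y^2$ under weak convergence of $h$ and strong convergence of $(u_0,u_d,\eps)$. If $\eps_1,\eps_2\ge0$, then $(\bar v,\bar\psi)=(-\eps_1z1_\cO,\eps_2z)$ is the only saddle point of $J_r$.
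\end{lemma}

\begin{proof}
For a total force $f\in L^2(Q)$, let $j(f)$ be the first term of $J_r$, and let $Z(f)$ solve the second equation of \eqref{game}. By (A1), $\nabla j=Z$ is bounded and Lipschitz on bounded sets, and $0\le j(f)\le C_R(1+\|f\|^2)$. For small $\eps$, the map $f\mapsto b_\eps Z(h+f)$ sends the closed unit ball into the ball of radius $1/2$, with Lipschitz constant $1/2$. Its fixed point gives the solution. Continuity follows from the uniform contraction and the weak-to-strong continuity in (A1).

For $\|f\|\le R+1$ and all $f'\in L^2(Q)$,
\[
|j(f+f')-j(f)-(Z(f),f')|\le C_R\|f'\|^2 .
\]
This is Taylor's formula if $\|f'\|\le1$, and follows from the growth of $j$ otherwise. So for $\ell^2,\gamma^2>2C_R$, $\bar v$ is the strict global minimum of $J_r(\cdot,\bar\psi)$ and $\bar\psi$ is the strict global maximum of $J_r(\bar v,\cdot)$. Any saddle point $(v,\psi)$ satisfies
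\[
J_r(v,\bar\psi)\le J_r(v,\psi)\le J_r(\bar v,\psi)\le J_r(\bar v,\bar\psi)\le J_r(v,\bar\psi),
\]
and therefore equals $(\bar v,\bar\psi)$.
\end{proof}

\section{Controllability}\label{S3}

Put $y=u-\ub$, $y_0=u_0-\ub_0$ and $g=(u_d-\ub)1_{\cO_d}$. System \eqref{game} with the terminal constraint becomes
\begin{equation}\label{sys}
Py=h+N_1,\qquad P^*z=N_2-g,\qquad y(0)=y_0,\qquad y(T)=z(T)=0,
\end{equation}
where
\[
N_1=-y_{xx}-(\ub y)_x-yy_x+b_\eps z,\qquad N_2=-z_{xx}+(\ub+y)z_x+y1_{\cO_d}.
\]
The plan is as follows.
\begin{enumerate}
\item[i)] Cancel sources that decay rapidly at $T$, and sources that are Gevrey in time.
\item[ii)] Show that the sum of these classes is stable under the nonlinearity, and control the linearized system in it.
\item[iii)] Show that every solution of \eqref{sys} lies in the corresponding space.
\end{enumerate}

\subsection{Weighted inequalities}
Let $B=\pm A_0$ and $\Psi\in C^2([t_0,t_1])$. If $w$ is strong and vanishes at $t_0$ and $t_1$, then expanding the square gives, for $W=e^\Psi w$,
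\begin{equation}\label{id}
\|e^\Psi(\partial_t+B)w\|^2=\|W_t\|^2+\|(B-\Psi')W\|^2+\iint\Psi''W^2 .
\end{equation}
This is the identity behind the backward uniqueness theorem of Lions and Malgrange \cite{LM}. Set $\mu=s/(T-t)$ and $\rho_+=(T-t)e^\mu=(T-t)^{-1/2}\rho$. For $s\ge2T$, both $\rho$ and $\rho_+$ increase on $(0,T)$.

\begin{lemma}\label{decay}
There is $s\ge2T$ such that the following holds whenever $\rho f\in L^2(Q)$ and $y_0\in L^2(I)$.
\begin{enumerate}
\item[a)] There are $h\in U$ and $y\in Y$ with $Py=f+h$, $y(0)=y_0$ and $\|\rho_+y\|_Y+\|h\|\le C(\|\rho f\|+\|y_0\|)$. In particular $y(T)=0$.
\item[b)] The solution of $P^*z=f$, $z(T)=0$, satisfies $\|\rho_+z\|_Y\le C\|\rho f\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The eigenvalues of the clamped beam operator $A_0$ are simple and equal $k_j^4$, with $k_jL=(j+\frac12)\pi+o(1)$. The normalized eigenfunctions are analytic and equal $\sqrt{2/L}\sin(k_jx-\frac\pi4)+o(1)$ in $L^2(I)$. Hence their $L^2(\omega)$ norms are bounded below. For $\lambda\ge1$, all eigenvalues but the nearest one are at distance at least $c\lambda^{3/4}$ from $\lambda$. Separating that mode gives
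\[
\|w\|^2\le C\|w1_\omega\|^2+C\lambda^{-3/2}\|(A_0-\lambda)w\|^2,\qquad w\in D(A_0).
\]
Let $\varphi\in C_c^\infty((-T,T);D(A_0))$, $W=e^{-\mu}\varphi$ and $s\ge4T^2$. Take $\lambda=\mu'(t)$, and note that $\mu''(\mu')^{-3/2}=2s^{-1/2}$. By \eqref{id} with $\Psi=-\mu$ and $B=-A_0$,
\[
\iint\mu''W^2\le C\iint\mu''W^21_\omega+Cs^{-1/2}\Bigl(\|e^{-\mu}P^*\varphi\|^2+\iint\mu''W^2\Bigr).
\]
Fix $s$ so large that the last term is absorbed. Since $\mu''e^{-2\mu}=2s\rho^{-2}$,
\[
\|\rho^{-1}\varphi\|\le C\bigl(\|e^{-\mu}P^*\varphi\|+\|\rho^{-1}\varphi1_\omega\|\bigr).
\]
Extend $f$ by zero. By duality there are $y$ and $h=h1_\omega$ with $Py=f+h$ on $(-T,T)$ and $\|e^\mu y\|+\|\rho h\|\le C\|\rho f\|$. By parabolic regularity, $y$ is strong on compact subintervals. Multiply the equation by $\chi^2\rho_+^2y$, where $\chi(t)$ vanishes near $-T$ and equals $1$ on $[0,T]$. As $\rho_+^2\le C\rho e^\mu$ and $|\rho_+\rho_+'|\le Ce^{2\mu}$, we get $\|\rho_+y\|_Y\le C\|\rho f\|$. To correct $y(0)$, add a solution that is driven to zero at time $T/2$, using (A2).

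For b), we may assume by density that $f$ vanishes near $T$. Multiply by $\rho_+^2z$. Now the term $\rho_+\rho_+'z^2\ge\frac s2e^{2\mu}z^2$ has the good sign, and Young's inequality concludes.
\end{proof}

\begin{lemma}\label{cauchy}
Let $a_1,a_2\in Y$, and let $\varphi,\tilde y,\tilde\varphi$ be strong on $(0,T')$ for all $T'<T$. If
\[
\cL_{a_1}\tilde y=\tilde\varphi1_\omega,\qquad \cL_{a_2}^*\tilde\varphi=\tilde y\varphi_x,\qquad\tilde y(0)=\tilde\varphi(0)=0,
\]
then $\tilde y=\tilde\varphi=0$.
\end{lemma}

\begin{proof}
Suppose that both functions vanish on $[0,t_0]$, with $t_0<T$. Take $t_1=t_0+\tau<T$ and $\Psi=\lambda(t_1-t)^2/2$. We have $\sup_t\|W(t)\|^2\le2\|W_t\|\|W\|$ and $\|W_{xx}\|^2\le\|(B-\Psi')W\|\|W\|+\lambda\tau\|W\|^2$. So \eqref{id} gives, on $(t_0,t_1)$,
\[
\|e^\Psi w\|_Y^2\le C(\lambda^{-1/2}+\tau)\|e^\Psi(\partial_t\pm A_0)w\|^2 .
\]
Apply this to $\chi\tilde y$ and $\chi\tilde\varphi$, where $\chi=1$ on $[t_0,t_0+\tau/2]$ and $\chi(t_1)=0$. For small $\tau$ and large $\lambda$, \eqref{prod} allows us to absorb all terms except those containing $\chi'$. Thus $\|e^\Psi\chi(\tilde y,\tilde\varphi)\|_Y\le Ce^{\lambda\tau^2/8}$. Letting $\lambda\to\infty$ shows that both functions vanish up to $t_0+\tau/2$. Hence they vanish on $[0,T)$.
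\end{proof}

\subsection{Gevrey estimates in time}
Let $\hat f(x,\sigma)$ be the unitary Fourier transform in $t$. Put
\[
d(x)=\operatorname{dist}(x,\omega),\qquad\kappa(\sigma)=1+|\sigma|^{1/4},\qquad\alpha_*(\sigma)=\sin(\pi/8)|\sigma|^{1/4}.
\]
An \emph{exponent} is an even function $\alpha$, concave and nondecreasing on $[0,\infty)$, with $0\le\alpha\le\alpha_*$. Exponents are subadditive. Define
\[
|f|_{\alpha,r}=\|\kappa^re^{\alpha d}\hat f\|_{L^2(I\times\R)},\qquad
[y]_\alpha=\Bigl\|\max_{0\le j\le2}\kappa^{7/2-j}\|e^{\alpha d}\partial_x^j\hat y\|_{L^\infty(I)}\Bigr\|_{L^2(\R)}.
\]
Let $G_\alpha^r$ be the space of real functions on $I\times\R$ that \emph{vanish for $t>T$} and have $|f|_{\alpha,r}<\infty$. Let $\Gamma_\alpha$ be the space of real $y\in L^2(\R;H_0^2)$ that vanish for $t>T$ and have $[y]_\alpha<\infty$. Since $\kappa^{-5/2}\in L^2(\R)$, we have $\|y\|_Y\le C[y]_\alpha$. Constants called $C$ do not depend on $\alpha$.

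\begin{lemma}\label{create}
Let $f\in G_\alpha^1$, and let $h\in U$ be extended by zero. The solutions in $L^2(\R;D(A_0))$ of $Py=f+h$ and $P^*z=f+h$ satisfy
\[
[y]_\alpha+[z]_\alpha\le C(|f|_{\alpha,1}+\|h\|).
\]
If $\alpha=0$, this holds for every $h\in L^2(Q)$.
\end{lemma}

\begin{proof}
We claim that the kernel $K$ of $(i\sigma+A_0)^{-1}$, $\sigma\in\R$, satisfies
\begin{equation}\label{green}
|\partial_x^jK(x,x')|\le C\kappa^{j-3}e^{-\alpha_*|x-x'|},\qquad j=0,1,2.
\end{equation}
This is clear for bounded $\sigma$, since $A_0$ is positive. Let $r=|\sigma|^{1/4}$ be large. The roots of $k^4=-i\sigma$ are $\pm r\nu_1,\pm r\nu_2$, with $\operatorname{Re}\nu_1=\sin\frac\pi8$ and $\operatorname{Re}\nu_2=\cos\frac\pi8$. The kernel on the whole line is $r^{-3}\sum_nc_ne^{-r\nu_n|x-x'|}$, and it satisfies \eqref{green}. Add to it $\sum_n(\beta_ne^{-r\nu_nx}+\beta_n'e^{-r\nu_n(L-x)})$. After division of the derivatives by $r$, the boundary conditions form a linear system whose two diagonal blocks are fixed Vandermonde matrices. The other blocks are $O(e^{-\alpha_*L})$. Hence $|\beta_n|\le Cr^{-3}e^{-\alpha_*x'}$ and $|\beta_n'|\le Cr^{-3}e^{-\alpha_*(L-x')}$, which proves \eqref{green}.

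Since $d$ is $1$-Lipschitz, $e^{\alpha d(x)-\alpha_*|x-x'|}\le e^{\alpha d(x')}$. For $x'\in\omega$ we have $|x-x'|\ge d(x)$, and the same factor is at most $e^{-\alpha_*(|x-x'|-d(x))}$. Its norm in $L^2_{x'}(\omega)$ is thus at most $C\kappa^{-1/2}$. If $\alpha=0$, this bound holds in $L^2_{x'}(I)$. Therefore
\[
\kappa^{7/2-j}e^{\alpha d}|\partial_x^j\hat y|\le C\kappa^{1/2}\|e^{\alpha d}\hat f(\sigma)\|+C\|\hat h(\sigma)\|.
\]
Take the $L^2$ norm in $\sigma$. For $z$, use the kernel at $-\sigma$.
\end{proof}

The next lemma is the key step. It requires the same exponent $\alpha_*$ that Lemma \ref{create} provides.

\begin{lemma}\label{remove}
For $f\in G^1_{\alpha_*}$ there are $h\in U$ and $y\in Y$ with $Py=f+h$ in $Q$, $y(T)=0$ and $\|y\|_Y+\|h\|\le C|f|_{\alpha_*,1}$.
\end{lemma}

\begin{proof}
Let $J$ be a component of $I\setminus\overline\omega$, and let $x_J$ be the point of $\overline J$ where $d$ is largest. If $J$ touches an end of $I$, then $x_J$ is that end. Otherwise it is the midpoint of $J$. For $\operatorname{Re}q\ge0$ let $k=q^{1/4}$, with $|\arg k|\le\pi/8$. Given $\mathsf f\in L^2(J)$, define $\mathsf y=\mathcal S(q)\mathsf f$ by
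\[
w''-k^2w=\mathsf f,\quad w|_{\partial J}=0,\qquad \mathsf y(x)=\int_{x_J}^x\frac{\sin k(x-x')}{k}\,w(x')\,dx'.
\]
Then $\mathsf y''+k^2\mathsf y=w$, so $\mathsf y''''-q\mathsf y=\mathsf f$. Also $\mathsf y(x_J)=\mathsf y'(x_J)=0$. The operator $\mathcal S(q)$ on $L^2(J)$ is holomorphic for $\operatorname{Re}q>0$ and continuous up to the imaginary axis. Its norm is at most $Ce^{L|q|^{1/4}}$.

Let $q=-i\sigma$. Then $\operatorname{Re}k=\cos(\pi/8)|\sigma|^{1/4}$ and $|\operatorname{Im}k|=\alpha_*$. The Green function for $w$ is bounded by $C\kappa^{-1}e^{-\operatorname{Re}k|x-x'|}$. As $\cos\frac\pi8>\sin\frac\pi8$, Young's inequality gives
\[
\|e^{\alpha_*d}w\|\le C\kappa^{-2}\|e^{\alpha_*d}\mathsf f\|.
\]
For $x'$ between $x_J$ and $x$ we have $|x-x'|=d(x')-d(x)$. So the kernel defining $\mathsf y$ is at most $C\kappa^{-1}e^{\alpha_*d(x')}$. Using also the equation for $\mathsf y''''$, we obtain
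\[
\kappa^4\|\mathsf y\|_{L^2(J)}+\|\mathsf y\|_{H^4(J)}\le C\kappa\|e^{\alpha_*d}\mathsf f\|.
\]
Thus $\hat y=\mathcal S(-i\sigma)\hat f$ defines $y\in H^1(\R;L^2(J))\cap L^2(\R;H^4(J))$, of norm at most $C|f|_{\alpha_*,1}$. It satisfies $y_t+y_{xxxx}=f$ in $J\times\R$.

We show that $y=0$ for $t>T$. Translate time so that $T$ becomes $0$. Then $\tilde f(q)=(2\pi)^{-1/2}\int_{-\infty}^0e^{qt}f\,dt$ belongs to the Hardy space $H^2$ of the right half plane, and $\tilde f(-i\sigma)=\hat f(\sigma)$. For $\delta>0$ the function $e^{-\delta\sqrt q}\mathcal S(q)$ is bounded in that half plane. By the Paley--Wiener theorem, $e^{-\delta\sqrt{-i\sigma}}\hat y$ is the transform of a function vanishing for $t>0$. It converges to $\hat y$ in $L^2$ as $\delta\to0$, which proves the assertion.

Take the real part of $y$. Extend it from the finitely many intervals $J$ into $\overline\omega$ by fixed reflections and cutoffs in $x$, bounded in $L^2$ and in $H^4$. The extension is strong, is clamped, and vanishes for $t\ge T$. Finally set $h=Py-f$ in $Q$.
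\end{proof}

\subsection{Null controllability of the linearized system}
Define spaces of functions on $Q$ by the finiteness of the following norms. All decompositions are understood on $Q$.
\begin{align*}
\|f\|_{F_\alpha}^2&=\inf\{\|\rho f_1\|^2+|f_2|_{\alpha,1}^2+\|f_3\|^2:\ f=f_1+f_2+f_3,\ f_2\in G^1_\alpha,\ f_3\in U\},\\
\|f\|_{F_\alpha^+}&=\inf\{\|\rho_+f_1\|+|f_2|_{\alpha,3/2}:\ f=f_1+f_2,\ f_2\in G_\alpha^{3/2}\},\\
\|y\|_{X_\alpha}&=\inf\{\|\rho_+y_1\|_Y+[y_2]_\alpha:\ y=y_1+y_2,\ y_1\in Y,\ y_2\in\Gamma_\alpha\}.
\end{align*}
Then $F_\alpha^+\subset F_\alpha\subset L^2(Q)$ continuously. The space $F_\alpha$ is a Hilbert space, being a quotient of one. So are
\[
E_\alpha=\{y\in Y:\ Py\in F_\alpha,\ y(T)=0\},\qquad \widetilde E_\alpha=\{z\in Y:\ P^*z\in F_\alpha,\ z(T)=0\},
\]
with norms $(\|y(0)\|^2+\|Py\|_{F_\alpha}^2)^{1/2}$ and $\|P^*z\|_{F_\alpha}$. All these norms increase with $\alpha$. Changing $\alpha$ by at most $c$ changes them by a factor at most $e^{cL}$. We drop the index when $\alpha=\alpha_*$.

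\begin{proposition}\label{alg}
\begin{enumerate}
\item[a)] $\|y\|_{X_\alpha}\le C\|y\|_{E_\alpha}$ and $\|z\|_{X_\alpha}\le C\|z\|_{\widetilde E_\alpha}$.
\item[b)] If $y,z\in Y$ vanish at $T$, then $\|y\|_{X_0}\le C(\|y(0)\|+\|Py\|)$ and $\|z\|_{X_0}\le C\|P^*z\|$.
\item[c)] $\|yw_x\|_{F_\alpha^+}\le C\|y\|_{X_\alpha}\|w\|_{X_\alpha}$. Moreover $y_{xx}$, $\ub y_x$, $\ub_xy$ and $by$, where $\|b\|_{L^\infty(I)}\le1$, have $F_\alpha^+$ norms at most $C\|y\|_{X_\alpha}$.
\end{enumerate}
\end{proposition}

\begin{proof}
a) Let $Py=f_1+f_2+f_3$. Apply Lemma \ref{decay} to the source $f_1$ and the initial value $y(0)-\int_{-\infty}^0e^{tA_0}f_2\,dt$, obtaining $(y_1,h_1)$. Put
\[
y_2(t)=\int_{-\infty}^te^{-(t-t')A_0}(f_2+f_3-h_1)(t')\,dt'.
\]
Then $y=y_1+y_2$ on $Q$, so $y_2(T)=0$. As the source of $y_2$ vanishes after $T$, so does $y_2$. Lemma \ref{create} bounds $[y_2]_\alpha$. For $z$, use Lemma \ref{decay} b) for $f_1$ and Lemma \ref{create} for $f_2+f_3$. The backward solution vanishes after $T$ automatically.

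b) Repeat this argument with $f_1=f_2=0$ and $f_3\in L^2(Q)$, using the last assertion of Lemma \ref{create}.

c) Decompose $y$ and $w$. By \eqref{prod}, the products containing $y_1$ or $w_1$ belong to $\rho_+^{-1}L^2(Q)$. Set $m_1(\sigma)=\|e^{\alpha d}\hat y_2\|_\infty$ and $m_2(\sigma)=\|e^{\alpha d}\partial_x\hat w_2\|_\infty$. By subadditivity,
\[
\kappa^{3/2}e^{\alpha d}|\widehat{y_2\partial_xw_2}|\le C\bigl((\kappa^{3/2}m_1)*m_2+m_1*(\kappa^{3/2}m_2)\bigr).
\]
Since $\|m_n\|_{L^1}\le C\|\kappa^{5/2}m_n\|_{L^2}$, Young's inequality gives the product estimate. The bounds for $y_{xx}$ and $by$ follow from the definitions.

Finally, let $\chi$ be a Gevrey function of order $2$, compactly supported in $(0,\infty)$ and equal to $1$ near $T$. By (A3), $\|\widehat{\chi\ub}(\sigma)\|_{C^2}\le Ce^{-c|\sigma|^{1/2}}$, so $[\chi\ub]_{\alpha_*}<\infty$. Also $\|\rho_+(1-\chi)\ub\|_Y<\infty$. The product argument therefore applies to $\ub$, because it needs only one of the two factors to vanish after $T$.
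\end{proof}

\begin{proposition}\label{onto}
Let $a=\ub+y_*$ with $\|y_*\|_E\le R$. The map $(y,h)\mapsto(\cL_ay-h,y(0))$ from $E\times U$ to $F\times L^2(I)$ has a right inverse of norm at most $C_R$. The map $\cL_a^*:\widetilde E\to F$ has an inverse of norm at most $C_R$.
\end{proposition}

\begin{proof}
Both maps are bounded by Proposition \ref{alg}. Let $0<\tau<\min(1,T/2)$. Suppose first that the source $f\in L^2(Q)$ vanishes for $t>T-\tau$. Solve from $y_0$ without control up to $T-\tau$, and then drive the state to zero at $T-\tau/2$ by (A2). The resulting $Py$ belongs to $L^2(Q)$ and vanishes after $T-\tau/2$. Hence
\begin{equation}\label{early}
\|y\|_E+\|h\|\le C_{R,\tau}(\|f\|+\|y_0\|).
\end{equation}
In particular it remains only to treat $y_0=0$.

Let $f\in F$. Lemmas \ref{decay} and \ref{remove} give $(y,h)$ with $Py-h=f$, $y(0)=0$ and $\|y\|_E+\|h\|\le C\|f\|_F$. By Proposition \ref{alg}, the error $e=y_{xx}+(ay)_x$ can be written as $e_1+e_2$, with $\|\rho_+e_1\|+|e_2|_{\alpha_*,3/2}\le C_R\|f\|_F$. The function
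\[
e^\tau=e_11_{\{t<T-\tau\}}+e_2(\cdot,\cdot+\tau)
\]
vanishes for $t>T-\tau$. We have $\rho\le\tau^{1/2}\rho_+$ on $(T-\tau,T)$, and $|1-e^{i\tau\sigma}|\le2\tau^{1/8}\kappa^{1/2}$. Therefore
\[
\|e-e^\tau\|_F\le C_R\tau^{1/8}\|f\|_F\le\tfrac12\|f\|_F
\]
for a suitable $\tau=\tau(R)$. Remove $e^\tau$ by \eqref{early}. We have then solved the equation at cost $C_R\|f\|_F$, up to an error of at most half the size of $f$. Iteration gives an exact solution.

The same argument applies to $\cL_a^*$, with no control. Indeed $P^*:\widetilde E\to F$ is an isomorphism, and a backward solution vanishes after $T-\tau$ if its source does. Injectivity follows from (A1).
\end{proof}

\subsection{Regularity of all controlled solutions}
For $f$ extended by zero after $T$, set
\[
S_\delta f(t)=\int_0^\infty\frac{\delta e^{-\delta^2/(4\tau)}}{\sqrt{4\pi\tau^3}}\,f(t+\tau)\,d\tau .
\]
The kernel is a probability density, and the symbol of $S_\delta$ is $e^{-\delta\sqrt{-i\sigma}}$. As $S_\delta$ uses only later times, it acts on functions on $Q$. It is a contraction of $U$, of $\rho^{-1}L^2(Q)$ and of $\rho_+^{-1}L^2(Q)$. For $0\le M\le\infty$ consider the exponents
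\[
\alpha_{\delta,M}=\min\{\alpha_*,\ L^{-1}\delta|\sigma/2|^{1/2},\ M\}.
\]
The difference $\alpha_*-\alpha_{\delta,\infty}$ is bounded, so these two exponents give equivalent norms.

\begin{lemma}\label{interp}
For $\eta>0$ there are $\delta_\eta,C_\eta>0$ such that, for $0<\delta\le\delta_\eta$, $0\le M\le\infty$ and $\alpha=\alpha_{\delta,M}$,
\[
\|f\|_{F_\alpha}\le\|f\|_{F_0}+\eta\|f\|_{F_\alpha^+}+C_\eta\|f-S_\delta f\|_{L^2(Q)}.
\]
\end{lemma}

\begin{proof}
Since $e^{\alpha d}|e^{-\delta\sqrt{-i\sigma}}|\le1$, we have $\|S_\delta f\|_{F_\alpha}\le\|f\|_{F_0}$. Let $f=f_1+f_2$ and $n=\|\rho_+f_1\|+|f_2|_{\alpha,3/2}$. The bound $|1-e^{-\delta\sqrt{-i\sigma}}|\le2\delta^{1/4}\kappa^{1/2}$ gives $|f_2-S_\delta f_2|_{\alpha,1}\le2\delta^{1/4}n$. Hence $e=f_1-S_\delta f_1$ satisfies
\[
\|\rho_+e\|\le2n,\qquad\|e\|\le\|f-S_\delta f\|+2\delta^{1/4}n.
\]
Splitting at time $T-\tau$ gives $\|\rho e\|\le2\tau^{1/2}n+\rho(T-\tau)\|e\|$. Choose first $\tau$ and then $\delta_\eta$.
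\end{proof}

Let $\Xi=E\times\widetilde E\times U$, with elements $\xi=(y,z,h)$. The parameters $p=(y_0,g,\eps)$ are normed by $\|y_0\|+\|\rho g\|+|\eps|$. By Proposition \ref{alg},
\[
\cA(\xi,p)=\bigl(Py-N_1-h,\ P^*z-N_2+g,\ y(0)-y_0\bigr)
\]
is a continuous polynomial with values in $F\times F\times L^2(I)$. With $u=\ub+y$, its derivative is
\begin{equation}\label{DA}
D_\xi\cA\,\xi'=\bigl(\cL_uy'-b_\eps z'-h',\ \cL_u^*z'-(1_{\cO_d}+z_x)y',\ y'(0)\bigr).
\end{equation}

\begin{proposition}\label{reg}
Assume that $|\eps|\le1$.
\begin{enumerate}
\item[a)] Let $\mathcal K\subset Y^2$ be compact. The solutions of \eqref{sys} with $(y,z)\in\mathcal K$ and $\|h\|+\|\rho g\|\le R$ belong to $\Xi$ and are bounded there.
\item[b)] If $\|\xi\|_\Xi\le R$, then for all $\xi'\in\Xi$,
\[
\|\xi'\|_\Xi\le C_R\bigl(\|D_\xi\cA(\xi,p)\xi'\|_{F\times F\times L^2}+\|h'\|+\|y'\|_Y+\|z'\|_Y\bigr).
\]
\item[c)] If $(\xi_n,p_n)$ and $(\xi,p)$ solve \eqref{sys}, $p_n\to p$, and $\xi_n\to\xi$ in $Y^2\times U$, then $\xi_n\to\xi$ in $\Xi$.
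\end{enumerate}
\end{proposition}

\begin{proof}
a) By \eqref{prod}, $N_1$ and $N_2$ range in a compact subset of $L^2(Q)$. By Proposition \ref{alg} b) and c), they are bounded in $F_0$. So there is $K$ such that, for all these solutions,
\[
1+\|y(0)\|+\|h\|+\|\rho g\|+\|N_1\|_{F_0}+\|N_2\|_{F_0}\le K.
\]
For $\alpha=\alpha_{\delta,M}$ with $M<\infty$, the number $m(M)=\|y\|_{E_\alpha}+\|z\|_{\widetilde E_\alpha}$ is finite and continuous in $M$, and $m(0)\le K$. Proposition \ref{alg} gives
\[
\|N_1\|_{F_\alpha^+}+\|N_2\|_{F_\alpha^+}\le C(m+m^2),
\]
with $C$ independent of $\delta$ and $M$. Choose $\eta$ with $\eta C(1+2K)\le1/4$. By compactness, we can then choose $\delta\le\delta_\eta$ so that $C_\eta\sum_n\|N_n-S_\delta N_n\|\le1$ for all the solutions. Lemma \ref{interp} yields
\[
m\le K+\eta C(m+m^2).
\]
This excludes $m=2K$, so $m(M)<2K$ for all $M$. Let $M\to\infty$. Taking weak limits of the decompositions and using monotone convergence, we get the bound $2K$ for the exponent $\alpha_{\delta,\infty}$. This proves a).

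b) Let $n$ be the sum in parentheses, and let $N'$ be the derivative of $(N_1,N_2)$ in the direction $\xi'$. By \eqref{prod}, $\|N'\|\le C_Rn$. Then Proposition \ref{alg} b) and c) give $\|N'\|_{F_0}\le C_Rn$. Also
\[
\|N'\|_{F_\alpha^+}\le C(1+R)\bigl(\|y'\|_{E_\alpha}+\|z'\|_{\widetilde E_\alpha}\bigr).
\]
Apply Lemma \ref{interp} with $M=\infty$ and $\eta C(1+R)\le1/2$, and absorb.

c) The sequence is bounded in $\Xi$ by a). Since $\cA$ is quadratic in $\xi$,
\[
D_\xi\cA\bigl(\tfrac12(\xi_n+\xi),p\bigr)(\xi_n-\xi)=\cA(\xi_n,p)-\cA(\xi_n,p_n)\to0 .
\]
Now use b).
\end{proof}

\section{The optimal leader}\label{S4}

\subsection{The admissible set and the optimality system}
The restriction of a functional $\Lambda\in F'$ to $\rho^{-1}L^2(Q)$ is integration against a function $\varphi$ with $\rho^{-1}\varphi\in L^2(Q)$. We call $\varphi$ the \emph{density} of $\Lambda$.

\begin{lemma}\label{transp}
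Let $a\in Y$, and let $\varphi,f\in L^2(I\times(0,T'))$ for all $T'<T$. Suppose that $\iint\varphi\,\cL_ay'=\iint fy'$ for all $y'\in E$ that vanish at $t=0$ and near $T$. Then $\varphi$ is strong on every $(0,T')$, and $\cL_a^*\varphi=f$.
\end{lemma}

\begin{proof}
Take $y'=\chi w$, where $\chi(t)$ vanishes near $T$, $w(0)=0$, and $\cL_aw\in L^2(Q)$ is arbitrary. By duality, $\chi\varphi$ coincides with the solution in $Y$ of the backward problem with source $\chi f-\chi'\varphi$ and zero final value. That solution is strong by \eqref{prod} and (A1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
For $\|h\|\le R$ and small $\eps$, the solutions given by Lemma \ref{saddle} form a compact subset of $Y^2$. By Proposition \ref{reg} a), the triples $\xi$ of the admissible leaders are bounded in $\Xi$, uniformly in $\eps$. Thus $\xi\mapsto h$ is a bijection from
\[
\mathcal N=\{\xi\in\Xi:\ \cA(\xi,p)=0,\ \|h\|<R,\ \|b_\eps z\|<1\}
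\]
onto $\cM$. It is a homeomorphism by Lemma \ref{saddle} and Proposition \ref{reg} c).

Without the term $b_\eps z'$, the operator \eqref{DA} is triangular, and Proposition \ref{onto} gives it a uniformly bounded right inverse. So \eqref{DA} is onto for small $\eps$, and $\mathcal N$ is an analytic submanifold of $\Xi$. On the kernel of \eqref{DA}, the energy estimates give $\|y'\|_Y\le C(\|h'\|+|\eps|\|z'\|)$ and $\|z'\|_Y\le C\|y'\|_Y$. For small $\eps$, Proposition \ref{reg} b) then shows that
\begin{equation}\label{tang}
\|\xi'\|_\Xi\le C\|h'\|\qquad\text{on }\ker D_\xi\cA.
\end{equation}
Hence $\xi\mapsto h$ is also an immersion whose differential has closed range. So $\cM$ is an embedded analytic submanifold of $U$.

If $\cM\ne\emptyset$, an optimal leader $h$ exists by the weak continuity in Lemma \ref{saddle}. The multiplier rule gives $\Lambda_1,\Lambda_2\in F'$ such that, for all $\xi'\in\Xi$ with $y'(0)=0$,
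\[
(h,h')+\langle\Lambda_1,\cL_uy'-b_\eps z'-h'\rangle+\langle\Lambda_2,\cL_u^*z'-(1_{\cO_d}+z_x)y'\rangle=0.
\]
Let $\varphi,\theta$ be the densities of $\Lambda_1,\Lambda_2$, and take $\xi'$ vanishing near $T$. Varying $h'$ gives $h=\varphi1_\omega$. Varying $z'$ identifies $\theta$, by duality, with the solution of $\cL_u\theta=b_\eps\varphi$, $\theta(0)=0$. Varying $y'$ and using Lemma \ref{transp} gives the first equation of \eqref{opt}.
\end{proof}

We record a consequence. Let $\xi_*$ come from an admissible leader for a parameter $p_*$ with $\eps=0$. By the analytic implicit function theorem, the zeros of $\cA$ near $(\xi_*,p_*)$ are exactly the points
\begin{equation}\label{chart}
\xi=\Theta(\zeta,p),\qquad\zeta\in\ker D_\xi\cA(\xi_*,p_*)\text{ small}.
\end{equation}
Here $\Theta$ is analytic, $\Theta(0,p_*)=\xi_*$, and $D_\zeta\Theta(0,p_*)$ is the inclusion. By Lemma \ref{saddle}, the last component $H(\zeta,p)$ of $\Theta$ is an admissible leader when $\eps_1,\eps_2\ge0$.

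\subsection{Uniqueness and analytic dependence}
The density argument below follows the scheme used for sub-Riemannian distances by Rifford and Tr\'elat \cite{RT} and by Agrachev \cite{Ag}.

\begin{proof}[Proof of Theorem \ref{T2}]
The set $\cC$ is open by \eqref{chart}. For $\eps=0$ the manifold $\cM$ does not depend on $u_d$. Let $\cC^*$ be the set of $u_0\in\cC$ for which, when $\eps=0$, the optimal leader $h_*$ is unique and the Hessian of $\frac12\|h\|^2$ on $\cM$ at $h_*$ is coercive. If $u_0=\ub_0$, then $h_*=0$ and this Hessian is $\|h'\|^2$. Hence $\ub_0\in\cC^*$.

\smallskip\noindent\textbf{Step 1. Conclusions near a point of $\cC^*$.}
Let $p_*$ correspond to $(u_0^*,u_d^*)$ and $\eps=0$, and put $\Phi=\frac12\|H\|^2$. By \eqref{tang}, $D_\zeta^2\Phi(0,p_*)$ is coercive. So for $p$ near $p_*$, the function $\Phi(\cdot,p)$ is uniformly convex on a fixed small ball. It has exactly one critical point $\zeta(p)$ there, and $\zeta(p)$ is analytic in $p$.

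Optimal leaders exist for $p$ near $p_*$, by \eqref{chart} and weak continuity. Let $h_n$ be optimal for $p_n\to p_*$. Then $\|h_n\|\le\|H(0,p_n)\|\to\|h_*\|$. Every weak limit point is admissible for $p_*$, so it equals $h_*$. Therefore $h_n\to h_*$ strongly. By Lemma \ref{saddle} and Proposition \ref{reg} c), $\xi_n\to\xi_*$ in $\Xi$. Thus for large $n$ the point $\xi_n$ lies in the chart, and $h_n=H(\zeta(p_n),p_n)$. This proves a) and b), and shows that $\cC^*$ is open.

Since $\inf\mathcal G_\beta\le\frac12\|\bar h\|^2$, the minimization in c) reduces to the ball $\|h\|\le\|\bar h\|$. There Lemma \ref{saddle} gives a minimizer. Its terminal error is at most $\beta^{-1/2}\|\bar h\|$. So every weak limit point of $h_\beta$ is admissible and has norm at most $\|\bar h\|$. It therefore equals $\bar h$, and the convergence is strong.

\smallskip\noindent\textbf{Step 2. Uniqueness at proximal points.}
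From now on $\eps=0$, and we discard $z$. Let $V(y_0)$ be the least value of $\frac12\|h\|^2$, with $V=\infty$ if no leader is admissible. By (A1), $V$ is lower semicontinuous. By (A4), the domain of $V$ has a dense set of points $y_0^*$ near which
\[
V(y_0)\ge V(y_0^*)+(\varpi,y_0-y_0^*)-C_0\|y_0-y_0^*\|^2
\]
for some $\varpi\in L^2(I)$ and $C_0>0$. It suffices to show that $\ub_0+y_0^*\in\cC^*$ for each such point.

Let $(y_*,h_*)$ be optimal for $y_0^*$, and put $u=\ub+y_*$. This pair is a local minimizer of
\[
\tfrac12\|h\|^2-(\varpi,y(0))+C_0\|y(0)-y_0^*\|^2
\]
among all $(y,h)\in E\times U$ with $Py-N_1=h$, the initial value being free. The derivative of this constraint is onto by Proposition \ref{onto}. Hence there is $\Lambda\in F'$ with
\[
(h_*,h')-(\varpi,y'(0))+\langle\Lambda,\cL_uy'-h'\rangle=0\qquad\text{on }E\times U.
\]
By Lemma \ref{transp} and an integration by parts, the density $\varphi$ of $\Lambda$ satisfies
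\[
h_*=\varphi1_\omega,\qquad\cL_u^*\varphi=0,\qquad\varphi(0)=-\varpi.
\]
Suppose that $(u_1,\varphi_1)$ and $(u_2,\varphi_2)$ come from two optimal leaders. Then $\tilde y=u_1-u_2$ and $\tilde\varphi=\varphi_1-\varphi_2$ vanish at $t=0$, and
\[
\cL_{(u_1+u_2)/2}\,\tilde y=\tilde\varphi1_\omega,\qquad\cL_{u_1}^*\tilde\varphi=\tilde y\,\partial_x\varphi_2 .
\]
Lemma \ref{cauchy} shows that the two leaders coincide.

\smallskip\noindent\textbf{Step 3. Coercivity at proximal points.}
Let $K_1=\{(y',h')\in E\times U:\cL_uy'=h'\}$, and let $K_0\subset K_1$ be defined by $y'(0)=0$. The Hessian in the definition of $\cC^*$ is the restriction to $K_0$ of
\[
\mathcal Q(y',h')=\|h'\|^2+2\langle\Lambda,y'y'_x\rangle .
\]
The second-order necessary condition for the problem of Step 2 says that $\mathcal Q+2C_0\|y'(0)\|^2\ge0$ on $K_1$.

Suppose that $\mathcal Q(\tilde y,\tilde h)=0$ with $(\tilde y,\tilde h)\in K_0$. The Cauchy--Schwarz inequality for this nonnegative form shows that $(\tilde h,h')+\langle\Lambda,(\tilde yy')_x\rangle=0$ on $K_1$. By surjectivity there is $\tilde\Lambda\in F'$ with
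\[
(\tilde h,h')+\langle\Lambda,(\tilde yy')_x\rangle+\langle\tilde\Lambda,\cL_uy'-h'\rangle=0\qquad\text{on }E\times U.
\]
As before, the density of $\tilde\Lambda$ satisfies $\tilde h=\tilde\varphi1_\omega$, $\cL_u^*\tilde\varphi=\tilde y\varphi_x$ and $\tilde\varphi(0)=0$. Lemma \ref{cauchy} gives $(\tilde y,\tilde h)=0$. So $\mathcal Q$ is positive on $K_0\setminus\{0\}$.

If $\mathcal Q$ were not coercive, there would be $(y_n,h_n)\in K_0$ with $\|h_n\|=1$ and $\mathcal Q(y_n,h_n)\to0$. By \eqref{tang}, a subsequence converges weakly in $E\times U$ to some $(y',h')\in K_0$. The products $y_n\partial_xy_n$ are bounded in $F$. They converge to $y'y'_x$ in distributions by the Aubin--Lions lemma, and hence weakly in $F$. So $\mathcal Q(y',h')\le0$, and $(y',h')=0$. But then $\mathcal Q(y_n,h_n)\to1$, a contradiction.
\end{proof}

\subsection{An example with two optimal leaders}
On a short central interval, even controls are much cheaper than odd ones. Through the quadratic term, an even control can nearly cancel an odd datum. This use of the second-order term goes back to Coron and Cr\'epeau \cite{CC}.

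\begin{proof}[Proof of Theorem \ref{T3}]
Translate $I$ to $(-\frac12,\frac12)$, and let $\omega=(-r,r)$. For odd $u_0$, the game is invariant under $f(x)\mapsto-f(-x)$. So it suffices to produce an optimal leader that is not odd. For $f$ supported in $\omega$ we have $\|f\|_{H^{-2}}\le Cr^{1/2}\|f\|$, and
\begin{equation}\label{odd}
\|f\|_{H^{-2}}\le Cr^{3/2}\|f\|\qquad\text{if $f$ is odd}.
\end{equation}
In Steps 1--3 we take $\ell=\gamma=\infty$, and constants do not depend on $r$.

\smallskip\noindent\textbf{Step 1. The cost of small data.}
The operator $A=A_0+\partial_x^2$ is positive. Write its eigenvalues as $\lambda=k^2\nu^2$, with $k^2=\nu^2+1$. Its even and odd eigenfunctions are
\[
e=\cos kx-\cos\tfrac k2\,\frac{\cosh\nu x}{\cosh(\nu/2)},\qquad e=\sin kx-\sin\tfrac k2\,\frac{\sinh\nu x}{\sinh(\nu/2)},
\]
where $\tan\frac k2=-\frac\nu k\tanh\frac\nu2$ and $\tan\frac k2=\frac k\nu\tanh\frac\nu2$, respectively. In each parity class the eigenvalues are simple and $k_{j+1}-k_j\to2\pi$. We have $|e|\le2$ and $\|e\|_{C^2}\le Ck^2$. In the even case $e(0)\ge c>0$, and in the odd case $e'(0)\ge k-2|\sin\frac k2|\ge c$. Integrating over $|x|\le crk^{-2}$ gives $\|e1_\omega\|^2\ge crk^{-2}$ and $\|e1_\omega\|^2\ge cr^3k^{-6}$, respectively. Therefore $g_j=e_j1_\omega/\|e_j1_\omega\|^2$ satisfies $r^{3/2}\|g_j\|+\|g_j\|_{H^{-2}}\le Ck_j^3$.

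In each class take the functions $q_j$ of (A5). The control $-\sum_j(y_0,e_j)e^{-\lambda_j\tau}q_j(\tau-t)g_j$, summed over both classes, drives $y_t+Ay=h$ from $y_0$ to zero in time $\tau\le T$. It satisfies
\[
r^{3/2}\|h\|+\|h\|_{L^2H^{-2}}\le e^{C/\tau}\|y_0\|.
\]
Apply these controls to the nonlinear equation on consecutive intervals of lengths $c2^{-n/2}$, with total length $T/2$. This is the usual time iteration, see \cite{Ma}. By (A1) and \eqref{prod}, the successive states obey $\|y_{n+1}\|\le e^{C2^{n/2}}\|y_n\|^2$, whence $\|y_n\|\le(C\|y_0\|)^{2^n}$. So every datum $y_0$ in a ball independent of $r$ is driven to zero in time $T/2$, with
\begin{equation}\label{cost}
\|h\|\le C_1r^{-3/2}\|y_0\|.
\end{equation}

\smallskip\noindent\textbf{Step 2. A nonzero quadratic effect.}
Apply (A5) to the even eigenvalues with one smaller exponent added, on an interval compactly contained in $(0,T/2)$, and mollify. This gives a nonzero $m\in C_c^\infty(0,T/2)$ orthogonal to $e^{\lambda_jt}$ for all even modes. Let $\delta_0$ be the Dirac mass at $0$. The solution of $y_t+Ay=m(t)\delta_0$, $y(0)=0$, is even, nonzero, and compactly supported in $(0,T/2)$. The solution of $w_t+Aw=-yy_x$, $w(0)=0$, is odd. For an odd eigenpair $(\lambda,e)$,
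\[
e^{\lambda T/2}(w(T/2),e)=\frac12\iint e'(x)Z^2,\qquad Z=e^{\lambda t/2}y.
\]
Replacing $m$ by $(\partial_t+\lambda/2)^nm$ replaces $Z$ by $Z_n=\partial_t^nZ$. As $\hat Z$ does not have bounded support in $\sigma$, the nondecreasing ratios $\|Z_{n+1}\|/\|Z_n\|$ tend to infinity. For $x\ne0$, $Z_n$ solves a homogeneous parabolic equation independent of $n$. Local regularity up to the clamped ends gives $\|Z_{n+1}1_{\{|x|>a\}}\|\le C_a\|Z_n\|$ for each $a>0$. Hence $\|Z_n\|^{-2}\iint e'Z_n^2\to e'(0)>0$. We can thus fix $m$ so that $w(T/2)\ne0$.

\smallskip\noindent\textbf{Step 3. Comparison of costs.}
Let $c_0=\|e^{-TA/2}w(T/2)\|>0$ and $0<\vartheta<c_0/4$. Choose an odd $w_0$ with $\|e^{-TA/2}w_0+w(T/2)\|\le\vartheta$. Let $u_0=\eta^2w_0$, with $\eta$ small.

The free solution has norm at least $c_0\eta^2/2$ at time $T$. By the Lipschitz bound in (A1) and by \eqref{odd}, every odd admissible leader satisfies
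\[
\|h\|\ge c_1\eta^2r^{-3/2},
\]
where $c_1$ does not depend on $\vartheta$, $\eta$ or $r$.

Under the force $\eta m\delta_0$, the state at time $T/2$ is $\eta^2(e^{-TA/2}w_0+w(T/2))+O(\eta^3)$. Its norm is at most $2\vartheta\eta^2$ for small $\eta$. Replace $\delta_0$ by $(2r)^{-1}1_\omega$, which tends to $\delta_0$ in $H^{-2}$. For small $r$ the norm is then at most $3\vartheta\eta^2$. By \eqref{cost} there is an admissible leader $h_*$ with
\[
\|h_*\|\le C\eta r^{-1/2}+3C_1\vartheta\eta^2r^{-3/2}.
\]
Choose $\vartheta<c_1/(6C_1)$, then $\eta$ as small as desired, and then $r$. This makes $\|h_*\|<c_1\eta^2r^{-3/2}$, so no optimal leader is odd.

\smallskip\noindent\textbf{Step 4. Finite parameters.}
By \eqref{chart}, optimal leaders exist for small $\eps$, and their norms are at most $\|h_*\|+o(1)$. If some of them were odd along a sequence $\eps\to0$, a weak limit would be an odd admissible leader for $\eps=0$ of norm at most $\|h_*\|$. This contradicts Step 3.
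\end{proof}

\section{Comments and open problems}
\begin{itemize}
\item Theorem \ref{T2} c) justifies the penalization used in \cite{MB} at the level of global minimizers. It gives no rate in $\beta$, and it does not prove that a descent method finds those minimizers.
\item The threshold $\ell_0$ depends on the data and is not explicit. Small values of $\ell$ and $\gamma$ are not treated.
\item The set $\cC\setminus\cC^*$ is closed and nowhere dense in $\cC$, and by Theorem \ref{T3} it can be nonempty. It plays the role of a cut locus, and its finer structure is not known.
\item The extension in Lemma \ref{remove} uses that $\omega$ has finitely many components, and the factorization uses one space dimension. General open sets and biharmonic equations in higher dimension remain open.
\end{itemize}

\section{Appendix}
The following known results were used.

\smallskip\noindent\textbf{(A1) Well-posedness.}
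For $a\in Y$, the forward problem for $\cL_a$ and the backward problem for $\cL_a^*$ are well posed in $Y$, for data in $L^2(I)$ and sources in $L^2(0,T;H^{-2})$. The constants depend only on $L$, $T$ and $\|a\|_Y$. This follows from the energy method, since $a_x\in L^2(0,T;L^\infty)$.

As $\int u^2u_x\,dx=0$, the KS equation with force $f$ has a unique solution in $Y$, and $\|u\|_Y\le C(\|u_0\|+\|f\|_{L^2H^{-2}})$. The solution map is smooth and is Lipschitz on bounded sets. If $u_{0,n}\to u_0$ in $L^2(I)$ and $f_n\rightharpoonup f$ in $L^2(Q)$, then $u_n\to u$ in $L^2(Q)$ by the Aubin--Lions lemma. The energy estimate for $u_n-u$ then gives convergence in $Y$.

If $y\in Y$ and $Py\in L^2(Q)$, then $y$ is strong on $(t_0,T)$, and hence bounded there in $H_0^2$, for every $t_0>0$. One may take $t_0=0$ if $y(0)=0$. The time-reversed statement holds for $P^*$.

\smallskip\noindent\textbf{(A2) Null controllability.}
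Let $t_1<t_2$ and $a\in L^\infty(t_1,t_2;W^{1,\infty}(I))$. For each of the equations $Py=h1_\omega$ and $\cL_ay=h1_\omega$, any $y(t_1)\in L^2(I)$ can be driven to $y(t_2)=0$ with $\|h\|\le C\|y(t_1)\|$. The constant depends only on $L$, $\omega$, $t_2-t_1$ and the norm of $a$. This is the dual form of the Carleman estimates of \cite{Zh,CMP}; see also \cite[Lemma 3.2]{MB}.

\smallskip\noindent\textbf{(A3) Analyticity in time.}
A free solution $\ub$ exists for all $t\ge0$. It is real analytic on $(0,\infty)$ with values in $D(A_0^{3/4})\subset C^2(\overline I)$. This is \cite[\S3.4]{He}, applied to the polynomial map $u\mapsto-u_{xx}-uu_x$.

\smallskip\noindent\textbf{(A4) Proximal density.}
Let $V$ be a lower semicontinuous function from a Hilbert space to $(-\infty,\infty]$. The points at which $V$ has a proximal subgradient, that is, a local quadratic minorant as in Step 2 of the proof of Theorem \ref{T2}, are dense in $\{V<\infty\}$ \cite[Chapter 1, Theorem 3.1]{CLSW}.

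\smallskip\noindent\textbf{(A5) Biorthogonal families.}
Let $\lambda_j>0$ satisfy $\inf_j(\sqrt{\lambda_{j+1}}-\sqrt{\lambda_j})>0$. For $0<\tau\le T$ there are $q_j\in L^2(0,\tau)$ with $\int_0^\tau e^{-\lambda_it}q_j\,dt=\delta_{ij}$ and $\|q_j\|\le C\exp(C\sqrt{\lambda_j}+C/\tau)$, where $C$ is independent of $j$ and $\tau$ \cite{CMV}.

\end{document}
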